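\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\Es}{{\rm E}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\T}{{\rm T}}
\newcommand{\Q}{{\rm Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\title{Improved gradient inference in generalized linear models, uniformly in the sample size, dimension and precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient tests on $q$ of the $p$ regression parameters in normal, gamma and inverse normal generalized linear models with $n$ observations and precision $\phi$. The available Bartlett-type correction has an error of order $n^{-2}$ when $p$ and $\phi$ are fixed. We derive, in matrix notation, a corrected gradient statistic that does not require knowledge of $\phi$ and whose null distribution function is within $C(ph/\phi)^2$ of an $F$ distribution function, where $h$ is the largest leverage. The bound holds for all $n>p$ and all $\phi$ bounded away from zero, and $C$ does not depend on $n$, $p$, $\phi$ or the design. For balanced designs of fixed dimension the error is thus of order $(n\phi)^{-2}$, even with one residual degree of freedom. We show that the order of the bound is attained, and that the existing corrected statistic satisfies the bound when $\phi$ is known but not when it is estimated.
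\end{abstract}

\section{Introduction}\label{intro}

Parametric hypotheses are most often tested with the likelihood ratio (LR), Wald or score statistic, or with the gradient statistic of Terrell (2002). All four have a $\chi^2$ limit under the null hypothesis, and with few observations this limit can be misleading. Bartlett (1937) and Lawley (1956) reduced the error of the LR test by rescaling the statistic. Cordeiro and Ferrari (1991) did the same for the score test with a polynomial factor, and Vargas, Ferrari and Lemonte (2013) found such a factor for the gradient test, with a remainder $o(n^{-1})$. That corrections of this kind leave an error of order $n^{-2}$ is due to a parity argument; see Barndorff-Nielsen and Hall (1988).

For generalized linear models (GLMs), the LR correction is due to Cordeiro (1983, 1987) and the score correction to Cordeiro, Ferrari and Paula (1993) and Cribari-Neto and Ferrari (1995). Our starting point is the paper of Vargas, Ferrari and Lemonte (2014), hereafter VFL. Its main result is a matrix formula for a corrected gradient statistic $S_\T^*$ whose null distribution is $\chi^2_q$ up to an error of order $n^{-2}$. Medeiros, Ferrari and Lemonte (2017) extended the formula to dispersion models. These expansions let $n\to\infty$ with the number $p$ of regression parameters and the precision $\phi$ held fixed. Yet in the data analysed by VFL, $n=22$, $p=6$ and $\widehat\phi=44$, so that $p/n$ is appreciable and it is the precision that is large.

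Two other lines of work bear on this situation. The first fixes $n$ and lets $\phi\to\infty$. It justifies $F$ tests in GLMs (J\o rgensen, 1987) and, in normal nonlinear regression, it gives curvature corrections to $F$ ratios (Beale, 1960; Johansen, 1983; Hamilton and Wiens, 1987). The second lets $p$ grow with $n$; see Portnoy (1988), Sur, Chen and Cand\`es (2019), Tang and Reid (2020) and He et al.\ (2021). Recently, Naumov et al.\ (2026) bounded by $Cp^{3/2}/n$ the coverage error of a skewness-corrected LR region in logistic regression. We know of no second-order bound for a corrected test in GLMs that is uniform in $n$, $p$ and $\phi$.

We prove such a bound here. We divide the gradient statistic by the Pearson estimate of the dispersion and multiply the ratio by an explicit factor. The result has an $F$ distribution up to an error
\[
C(ph/\phi)^2,
\]
where $h$ is the largest leverage. When $h=O(p/n)$ this is $O\{p^4/(n\phi)^2\}$. For fixed $p$ and $\phi$ it gives the rate $n^{-2}$ of VFL, and for fixed $n$ it gives the rate $\phi^{-2}$. The bound shows that the two gains multiply, and it allows the number of nuisance parameters to grow.

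Section \ref{model} sets out the model and the statistics. Section \ref{improved} contains the correction and the main theorem. Lower bounds on the size distortion are obtained in Section \ref{size}, and Section \ref{discussion} discusses the scope of the results. The theorem is proved in the Appendix.

\section{The model, estimation and testing}\label{model}

Let $Y_1,\ldots,Y_n$ be independent normal, gamma or inverse normal variables with means $\mu_l$ and variances $V(\mu_l)/\phi$, where $V(\mu)=1$, $\mu^2$ or $\mu^3$, respectively. These are the three families that VFL list for unknown precision. The means are
\[
\mu_l=\mu(\eta_l),\qquad \eta_l=\bm x_l^\top\bm\beta,\qquad l=1,\ldots,n,
\]
and $\bm X=(\bm x_1,\ldots,\bm x_n)^\top$ has rank $p<n$. We test $\mathcal H_0:\bm\beta_1=\bm\beta_{10}$, where $\bm\beta_1$ consists of the first $q$ components of $\bm\beta$, and partition $\bm X=[\bm X_1\ \bm X_2]$ accordingly. We write $m=n-p$ and $\nu=m+q$.

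Fix a compact interval $\mathcal J$ and a compact interval $\mathcal J_0$ in its interior. We assume that, on a neighbourhood of $\mathcal J$, the inverse link $\mu(\cdot)$ is real analytic, has a nonzero derivative and takes values in the mean space. The true $\eta_l$ lie in $\mathcal J_0$. The unrestricted and restricted maximum likelihood estimates (MLEs), $\widehat{\bm\beta}$ and $\widetilde{\bm\beta}$, maximize the likelihood over those $\bm\beta$ whose linear predictors all lie in $\mathcal J$. The proof shows that they are interior points outside a negligible event. If the log-likelihood is concave, as for canonical links and for the gamma model with log link, the results therefore apply to the ordinary MLEs as well.

With $\mu_l'=\mu'(\eta_l)$, $V_l=V(\mu_l)$, and hats and tildes marking the two fits, put
\[
T=\sum_{l=1}^n\frac{(Y_l-\widetilde\mu_l)\widetilde\mu_l'}{\widetilde V_l}(\widehat\eta_l-\widetilde\eta_l),
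\qquad
Q=\sum_{l=1}^n\frac{(Y_l-\widehat\mu_l)^2}{\widehat V_l}.
\]
The gradient statistic is $S_\T=\phi T$. When $\phi$ is unknown, VFL replace it by its restricted MLE. We use instead the ratio
\[
F_\T=\frac{T/q}{Q/m}.
\]

Let $\bm W=\diag\{\mu_l'^2/V_l\}$. Let $H$ and $P_0$ be the orthogonal projections onto the column spaces of $\bm W^{1/2}\bm X$ and $\bm W^{1/2}\bm X_2$, and put $P_1=H-P_0$ and $P_2=I-H$. The diagonals of $H,P_0,P_1,P_2$ are the vectors $d,d_0,d_1,d_2$. The largest leverage is $h=\max_l H_{ll}$, evaluated at the true parameter, so that $p/n\le h\le1$. Finally, $G_q$ and $G_{q,m}$ are the $\chi^2_q$ and $F_{q,m}$ distribution functions.

\section{Improved inference in GLMs}\label{improved}

Products of $n$-vectors are taken componentwise, and $\sum$ without an index adds the components. Primes denote derivatives of $\mu$ with respect to $\eta$ and of $V$ with respect to $\mu$. Define the vectors
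\begin{gather*}
\kappa=\frac{V'}{V^{1/2}},\qquad f=\frac{V^{1/2}\mu''}{\mu'^2},\qquad f_2=\frac{V\mu'''}{\mu'^3},\qquad g=f-\kappa,\\
a=f+2g,\qquad b=2f+g,\qquad e=f+g,\qquad g_2=f_2-V''-\kappa a.
\end{gather*}
For vectors $r$ and $t$, let $\ip rt_i=r^\top P_it$ and $[r,t]_{ijk}=r^\top(P_i\circ P_j\circ P_k)t$, where $\circ$ is the Hadamard product. An index $H$ stands for the matrix $H$. The numerator of $F_\T$ contributes the quantities
\begin{align*}
\phi A_{\T1}&=6\sum(g_2+fg-f_2)d_0d_1-6\sum(f_2+fg)d_1^2+6[b,b]_{001}-18[e,e]_{001}\\
&\quad+12[\kappa,e]_{011}+6[f,e]_{111}+6\ip{fd+gd_1}{fd_1}_0+3\ip{fd}{fd+ad_1}_1,\\
\phi A_{\T2}&=-3\sum(f_2+3fg+g_2)d_1^2+6[f,a]_{011}+\tfrac12[a,a+4b]_{111}\\
&\quad+3\ip{fd_1}{ad_1}_0+\tfrac34\ip{4fd+ad_1}{ad_1}_1,\\
\phi A_{\T3}&=\tfrac12[a,a]_{111}+\tfrac34\ip{ad_1}{ad_1}_1 .
\end{align*}
These are the known-precision coefficients of VFL, rewritten in terms of $H=\bm W^{1/2}\bm Z\bm W^{1/2}$ and $P_0=\bm W^{1/2}\bm Z_2\bm W^{1/2}$, where $\bm Z$ and $\bm Z_2$ are their matrices. The Appendix derives them independently. The denominator contributes
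\begin{align*}
\phi A_{\Q1}&=-6\sum V''dd_2+6[\kappa,\kappa]_{HH2}-6[g,g]_{HH2}+3\ip{fd}{fd-2\kappa d_2}_2,\\
\phi A_{\Q2}&=3\sum(V''-2\kappa^2)d_2^2+6[\kappa,\kappa]_{222}+3\ip{\kappa d_2}{\kappa d_2-2fd}_2,\\
\phi A_{\Q3}&=2[\kappa,\kappa]_{222}+3\ip{\kappa d_2}{\kappa d_2}_2 .
\end{align*}
Related moment expansions for the Pearson statistic were given by McCullagh (1985) and Farrington (1996).

For $A=(A_1,A_2,A_3)$, define the polynomial
\begin{equation}\label{poly}
R_k(A;z)=\frac1{12k}\left\{A_1-A_2+A_3+\frac{(A_2-2A_3)z}{k+2}+\Bigl(1+\frac2\nu\Bigr)\frac{A_3z^2}{(k+2)(k+4)}\right\}.
\end{equation}
When $\phi$ is known, the statistic of VFL is $S_\T^*=S_\T\{1-R_q(A_\T;S_\T)\}$, with the term $2/\nu$ omitted and $A_\T$ evaluated at $\widetilde{\bm\beta}$. For unknown $\phi$, put $\bar\phi=\nu/(T+Q)$, evaluate all six $A$'s at $(\widetilde{\bm\beta},\bar\phi)$, and define
\begin{equation}\label{Fstar}
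F_\T^*=F_\T\{1-\min(\rho,\tfrac12)\},\qquad \rho=R_q(A_\T;\bar\phi T)-R_m(A_\Q;\bar\phi Q).
\end{equation}
We set $F_\T=F_\T^*=0$ if $T\le0$ or $Q=0$.

\begin{theorem}\label{main}
Fix the family, the link, the intervals $\mathcal J_0$ and $\mathcal J$, the integer $q$ and a number $\phi_0>0$. There is a constant $C$ such that, for all $n>p\ge q$, every model matrix of full rank, every $\phi\ge\phi_0$ and every $\bm\beta$ that satisfies $\mathcal H_0$ and has all $\eta_l\in\mathcal J_0$,
\begin{equation}\label{boundF}
\sup_z\bigl|\Pr(F_\T^*\le z)-G_{q,n-p}(z)\bigr|\le C\Bigl(\frac{ph}{\phi}\Bigr)^2 .
\end{equation}
If $\phi$ is known, then also
\begin{equation}\label{boundS}
\sup_z\bigl|\Pr(S_\T^*\le z)-G_q(z)\bigr|\le C\Bigl(\frac{ph}{\phi}\Bigr)^2 .
\end{equation}
For the uncorrected statistics $F_\T$ and $\phi T$ the corresponding errors are at most $Cph/\phi$.
\end{theorem}

The design enters the bound only through $p$ and $h$. If $h=O(p/n)$, the test has the correct limiting size whenever $p^2=o(n\phi)$. This permits $p=n-1$ provided that $\phi/n\to\infty$. Readers who prefer a $\chi_q^2$ reference may use $G_q^{-1}\{G_{q,m}(F_\T^*)\}$, which has the same error. In the normal linear model all six $A$'s vanish and $F_\T^*$ is the exact $F$ statistic.

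The truncation in \eqref{Fstar} is negligible under $\mathcal H_0$ and serves to protect power. If $A_{\T3}>0$, the factor in $S_\T^*$ is negative for large $S_\T$, a known defect of polynomial corrections (Kakizawa, 1996). By contrast, $F_\T^*\ge F_\T/2$, so the corrected test is consistent against every alternative under which $F_\T\to\infty$ in probability.

\section{Finite-sample size properties}\label{size}

We first show that the existing correction for unknown precision satisfies no bound like \eqref{boundF}.

\begin{proposition}\label{lowerVFL}
In the normal linear model with $q=2$ and $m\ge2$, the statistic $S_\T^*$ of VFL for unknown precision satisfies, for every $\phi$,
\[
\sup_z\bigl|\Pr(S_\T^*\le z)-G_2(z)\bigr|\ge\tfrac12\bigl[1-\exp\{-p/(12m^2)\}\bigr].
\]
\end{proposition}

\begin{proof}
Here $S_\T=nU$, where $U=T/(T+Q)$ and $\Pr(U>u)=(1-u)^{m/2}$. The formulas of VFL give $S_\T^*=S_\T\{1-p/n+S_\T/(2n)\}=mU+nU^2/2$. At $z=1+n/(2m^2)$ we therefore have $\Pr(S_\T^*>z)=(1-1/m)^{m/2}\ge1/2$. Also
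\[
-m\log(1-1/m)\le 1+\frac1{2m}+\frac2{3m^2}\le z-\frac p{6m^2},
\]
because $p\ge2$. Comparison with $1-G_2(z)=\exp(-z/2)$ gives the result.
\end{proof}

The error of $S_\T^*$ thus does not decrease as the precision grows. For $n=30$ and $p=26$, the expressions in the proof show that its nominal 5\% test has size 23.8\%. The next result shows that the order of the bounds \eqref{boundF} and \eqref{boundS} cannot be reduced.

\begin{proposition}\label{sharp}
Consider the gamma model with log link and $n=2k(p-1)$. For $j=2,\ldots,p$, let $k$ observations have predictor $\beta_1+\beta_j$ and $k$ have predictor $\beta_1-\beta_j$. Test $\beta_1=0$ when $\bm\beta=\bm0$. If $p\to\infty$, $\phi\ge\phi_0$ and $ph/\phi\to4\lambda$ with $0<\lambda<1/2$, then the left sides of \eqref{boundF} and \eqref{boundS} have lower limits at least $\lambda^2/8$.
\end{proposition}

\begin{proof}
We have $\bm W=I$, all leverages equal $p/n$, and $k\phi\sim p/(8\lambda)$. Let $\bar Y_{j\pm}$ be the group means, $Z_j=(\bar Y_{j+}\bar Y_{j-})^{1/2}$, and $\bar Z$ the average of the $Z_j$. The group means tend to one in probability, uniformly in $j$. Both fits have $\exp(2\beta_j)=\bar Y_{j+}/\bar Y_{j-}$, and $\exp\widehat\beta_1=\bar Z$. Hence $T=n(\bar Z-1)\log\bar Z$.

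Since $\Es Z_j^2=1$ and $\Es Z_j=1-(4k\phi)^{-1}+O\{(k\phi)^{-2}\}$, Lyapunov's theorem gives $(n\phi)^{1/2}(\bar Z-1)\to N(-\lambda^{1/2},1)$ in distribution. Moreover, $Q$ is the within-group sum of squares, weighted by $\widehat\mu_l^{-2}$, plus $2k\sum_j(Z_j/\bar Z-1)^2$. The law of large numbers gives $\phi Q/m\to1$, and so $\bar\phi/\phi\to1$.

In this model $f=1$, all the vectors in Section \ref{improved} are constant, and $P_1$ projects onto the constants. The term $3\ip{fd}{fd}_1$ contributes $p^2/(4n\bar\phi)$ to $\rho$, and the others contribute $O_p\{p/(n\phi)\}$. Thus $F_\T^*$, and likewise $S_\T^*$ with $\phi$ known, converges in distribution to $(1-\lambda)\chi_1^2(\lambda)$, where $\lambda$ is the noncentrality. The Laplace transform of this limit at $1/2$ is
\[
(2-\lambda)^{-1/2}\exp\Bigl\{-\frac{\lambda(1-\lambda)}{2(2-\lambda)}\Bigr\}\ge2^{-1/2}\exp(3\lambda^2/16)\ge 2^{-1/2}+\lambda^2/8,
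\]
while that of $\chi^2_1$ is $2^{-1/2}$. The difference is at most the uniform distance between the two distribution functions.
\end{proof}

\section{Discussion}\label{discussion}

The accuracy of the corrected gradient test is governed by the single quantity $ph/\phi$. The correction squares the error bound, whether that quantity is small because there are many observations or because they are precise. To retain this property when $\phi$ is estimated, we used an $F$ reference and added a second Bartlett-type polynomial, of the same form as the first, for the Pearson statistic. Only the two usual fits and their hat matrices are needed.

The constant $C$ has not been evaluated and it depends on $q$, so the theorem covers many nuisance parameters but not many tested ones. The proof uses a smooth response density and does not apply to binomial or Poisson data. Tests on $\phi$ itself have not been considered. Proposition \ref{sharp} concerns the two statistics in Theorem \ref{main}, and does not rule out other tests that tolerate a larger $p$.

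\appendix
\section{Appendix: proof of Theorem \ref{main}}

\subsection{Reduction to three propositions}

Put $\sigma=\phi^{-1/2}$, $\sigma_0=\phi_0^{-1/2}$, $\gamma=(ph)^{1/2}$ and $\eps=\sigma\gamma$. We may assume that $\eps\le1$. From $p/n\le h\le1$ and $mp\ge n/2$,
\begin{equation}\label{elem}
n^{-1/2}\le\gamma\le n^{1/2},\qquad p\le\gamma n^{1/2},\qquad n^{1/2}\le2m\gamma .
\end{equation}
The constants $c$ and $C$, and those in $O(\cdot)$, depend only on the quantities fixed in the theorem and on the orders of the moments and expansions in use. A variable has \emph{bounded moments} if each of its norms $\|\cdot\|_r$ in $L^r$ is bounded by such a constant. We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|$ for the operator norm.

Let $S$ be one of $qF_\T^*$, $qF_\T$, $S_\T^*$ and $S_\T$, the last two with $\phi$ known. Fix $\bm X$, $\bm\beta$ and $z$, and regard $\mathcal F(\sigma)=\Pr(S\le z)$ as a function of $\sigma\in(0,\sigma_0]$. The proofs are written for $S=qF_\T^*$. For known precision, replace $Q/m$ and $1/\bar\phi$ by $\sigma^2$, and the quantity $|w|^2/m$ below by one. For the uncorrected statistics, put $\rho=0$.

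\begin{proposition}\label{small}
There are numbers $\psi_j$, free of $\sigma$, with $|\psi_j|\le Cn^{j/2}$ and $\psi_j=0$ for odd $j$, such that for every $N$,
\[
\Bigl|\mathcal F(\sigma)-\sum_{j<N}\psi_j\sigma^j\Bigr|\le C(\sigma n^{1/2})^N.
\]
\end{proposition}

\begin{proposition}\label{large}
Let $p\le n/2$. For every $N$ there are numbers $\pi_j$, free of $\sigma$, with $|\pi_j|\le C\gamma^j$, such that
\[
\Bigl|\mathcal F(\sigma)-\sum_{j<N}\pi_j\sigma^j\Bigr|\le C(\eps+n^{-1/2})^N.
\]
\end{proposition}

\begin{proposition}\label{coef}
The number $\psi_0$ is the value of the reference distribution function, and $\psi_2=0$ for the corrected statistics.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{coef} it suffices to show that
\begin{equation}\label{goal}
\mathcal F(\sigma)=\psi_0+\psi_2\sigma^2+O(\eps^4),\qquad \psi_2=O(\gamma^2).
\end{equation}
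If $p>n/2$, then $n<4\gamma^2$ and this is Proposition \ref{small} with $N=4$.

If $p\le n/2$, take $N=12$ in both propositions and put $\sigma_1=\min(\sigma_0,1)/n$. By \eqref{elem}, $n^{-6}\le C(\sigma_1\gamma)^4$. On $(0,\sigma_1]$ the two polynomials differ by $O(n^{-6})$. Norms on polynomials of bounded degree are equivalent, so
\begin{equation}\label{match}
|\psi_j-\pi_j|\sigma_1^j\le C(\sigma_1\gamma)^4,\qquad j<12.
\end{equation}
In particular $\psi_2=O(\gamma^2)$. For $\sigma\le\sigma_1$, \eqref{match} gives $\psi_j\sigma^j=O(\eps^4)$ when $4\le j<12$, and $(\sigma n^{1/2})^{12}\le(\sigma/\sigma_1)^4n^{-6}\le C\eps^4$. Thus \eqref{goal} follows from Proposition \ref{small}. For $\sigma>\sigma_1$, \eqref{match} gives $(\psi_j-\pi_j)\sigma^j=O(\eps^4)$ when $j\le3$, and $n^{-6}\le C\eps^4$. Thus \eqref{goal} follows from Proposition \ref{large}.
\end{proof}

\subsection{Standardized form of the model}

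Let $\xi_l=(Y_l-\mu_l)/(\sigma V_l^{1/2})$ and $\mathcal V_l(t)=V(\mu_l+V_l^{1/2}t)/V_l$. Define $\mathcal I_l$ by $\mathcal I_l''=1/\mathcal V_l$ and $\mathcal I_l(0)=\mathcal I_l'(0)=0$. The density of $\xi_l$ is
\begin{equation}\label{density}
k_\sigma\{2\pi\mathcal V_l(\sigma\xi_l)\}^{-1/2}\exp\{-\mathcal I_l(\sigma\xi_l)/\sigma^2\}.
\end{equation}
Here $k_\sigma=1$, except in the gamma model, where $k_\sigma=(2\pi)^{1/2}\phi^{\phi-1/2}\exp(-\phi)/\Gamma(\phi)$. For every $\sigma>0$, the cumulant generating function of $\xi_l$ at $t$ is $\sigma^{-2}$ times an analytic function of $\sigma t$ that does not otherwise involve $\sigma$. Hence, for $r\ge2$, the $r$th cumulant is a bounded constant times $\sigma^{r-2}$.

At the predictor $\eta_l+tV_l^{1/2}/\mu_l'$, write the mean as $\mu_l+V_l^{1/2}M_l(t)$. Define $\Theta_l$ and $B_l$, both zero at zero, by $\Theta_l'=M_l'/\mathcal V_l(M_l)$ and $B_l'=M_l\Theta_l'$, and let $\omega_l=M_l'\Theta_l'$. Then
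\[
M'(t)=1+ft+f_2t^2/2+\cdots,\qquad \Theta'(t)=1+gt+g_2t^2/2+\cdots .
\]
All these functions are analytic and bounded in a fixed complex disc about zero. While the predictor stays in $\mathcal J$, we have $|\Theta_l'|\le C$ and $B_l(t)\ge ct^2$.

Put $t=\sigma\delta$. The full and null models correspond to $\delta$ in the ranges of $H$ and $P_0$. The log-likelihood, centred at the true value, is
\[
\ell(\delta)=\sum\{\xi\Theta(\sigma\delta)/\sigma-B(\sigma\delta)/\sigma^2\}.
\]
Its gradient is $w_\sigma(\delta)$, where for complex $s$
\begin{equation}\label{score}
w_s(\delta)=\{\xi-M(s\delta)/s\}\Theta'(s\delta)=\xi-\delta+\sum_{k\ge1}s^k(\alpha_k\xi\delta^k+\alpha_k'\delta^{k+1}).
\end{equation}
The components of $\alpha_k$ and $\alpha_k'$ are bounded by $C_0^k$ for some constant $C_0$. Write $\partial w_s/\partial\delta=-I+D$, with $D$ diagonal. If $\widehat\delta$ and $\widetilde\delta$ solve the likelihood equations $Hw_s(\widehat\delta)=0$ and $P_0w_s(\widetilde\delta)=0$, then at $s=\sigma$
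\begin{equation}\label{TQ}
\frac T{s^2}=w_s(\widetilde\delta)^\top(\widehat\delta-\widetilde\delta),\qquad
\frac Q{s^2}=\sum\frac{\{\xi-M(s\widehat\delta)/s\}^2}{\mathcal V(M(s\widehat\delta))}=\sum\frac{w_s(\widehat\delta)^2}{\omega(s\widehat\delta)}.
\end{equation}
We use these formulas as definitions for complex $s$.

Let $\bar D$ be the average of $D$ over the segment between the fits. Then $Hw_s(\widetilde\delta)=H(I-\bar D)(\widehat\delta-\widetilde\delta)$, and the $P_0$ component of this vector is zero. Eliminating $P_0(\widehat\delta-\widetilde\delta)$ shows that, if $\|H\bar DH\|\le1/2$,
\begin{equation}\label{schur}
T/s^2=u^\top Ju,\qquad u=P_1\widehat\delta,\qquad \|J-I\|\le C\|H\bar DH\|,
\end{equation}
where $J$ is the Schur complement of $H(I-\bar D)H$ on the range of $P_1$. We write $H=OO^\top$ with $O^\top O=I_p$, and denote the rows of $O$ by $o_l^\top$.

\begin{lemma}\label{rho}
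We have $\rho=\bar\phi^{-1}\sum_{i=0}^2r_i(\widetilde\eta)(\bar\phi T)^i$, where the $r_i$ are analytic and $O(\gamma^2)$ on the complex neighbourhood $\max_l|\widetilde\eta_l-\eta_l|\le c$.
\end{lemma}

\begin{proof}
On this neighbourhood $\bm W^{1/2}$ is multiplied by a diagonal matrix $\Omega$ close to $I$. Then $H$ becomes $\Omega O(O^\top\Omega^2O)^{-1}O^\top\Omega$, and $P_0$ changes similarly. So $H$, $P_0$ and $P_1$ have bounded operator norms, entries $O(|o_l||o_j|)$ and squared Frobenius norms $O(p)$. Their diagonals have norm $O(\gamma)$. A form $[\cdot,\cdot]$ with bounded arguments is $O(\gamma^2)$ if no index is 2, is $O(p)$ for the indices $HH2$, and is $O(n)$ for $222$. Therefore
\[
\phi A_{\T j}=O(\gamma^2),\qquad \phi A_{\Q1}=O(\gamma n^{1/2}),\qquad \phi A_{\Q2},\ \phi A_{\Q3}=O(n).
\]
Now $\bar\phi Q=\nu-\bar\phi T$. In $12mR_m(A;\nu-t)$ the multiplier of $A_1$ is one, and the multipliers of $A_2$ and $A_3$ are polynomials in $t$ with coefficients $O(1/m)$. The claim follows from \eqref{elem}.
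\end{proof}

\subsection{Proof of Proposition \ref{small}}\label{secsmall}

As in Beale (1960), we use the fit and the residuals as coordinates. For $\zeta\in\mathbb C^n$ with $|s||\zeta|\le c$, put $\delta=H\zeta$, $u=P_1\zeta$, $w=P_2\zeta$ and
\[
\xi=\Xi_s(\zeta)=M(s\delta)/s+w/\Theta'(s\delta).
\]
Then $w_s(\delta)=w$, so $\delta$ solves the unrestricted equation. On a ball of radius $C|\zeta|$ about zero we have $\|D\|=O(|s||\zeta|)$. The restricted equation therefore has a unique solution there, by contraction, and it is analytic in $(s,\zeta)$. For real $\zeta$ and $s=\sigma$ these solutions are the MLEs. Indeed, $\ell(\delta')\le C|\xi||\delta'|-c|\delta'|^2$ confines the maximizers to such a ball, on which $\ell$ is strictly concave.

The Jacobian of $\Xi_s$ is $\det(I-DH)/\prod_l\Theta_l'(s\delta_l)$. By \eqref{density}, the density in the coordinates $\zeta$ is the standard normal density times $k_\sigma^n\exp\Lambda(\sigma,\zeta)$, where
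\begin{equation}\label{Lambda}
\Lambda(s,\zeta)=\tfrac12\zeta^\top\zeta-\sum\bigl\{\mathcal I(s\xi)/s^2+\tfrac12\log\mathcal V(s\xi)+\log\Theta'(s\delta)\bigr\}+\log\det(I-DH).
\end{equation}
Since $\log\det(I-DH)=-{\rm tr}(DH)+O(|s|^2|\zeta|^2)$, Taylor's formula gives
\[
\Lambda=s\Lambda_1(\zeta)+O\Bigl\{|s|^2\sum_l(1+|\delta_l|^4+|w_l|^4)\Bigr\}.
\]
Here $\Lambda_1$ is a sum over $l$ of odd cubic polynomials in $(\delta_l,w_l)$ with bounded coefficients, so $|\nabla\Lambda_1|^2\le C\sum_l(1+|\delta_l|^4+|w_l|^4)$. For real $\zeta$ with $u\ne0$ and $w\ne0$, put
\[
K=1+|u|+\frac1n\sum(\delta^4+w^4)+\frac{|\Lambda_1|}{n^{1/2}}+\frac{|w|^2}m+\frac{\nu|u|^2}{|u|^2+|w|^2}.
\]
When $\zeta$ is standard normal, $K$ has bounded moments. For the term in $\Lambda_1$, which has mean zero, this follows from the Gaussian Poincar\'e inequality $\|\Lambda_1\|_r\le C\|\nabla\Lambda_1\|_r$.

We next rescale $u$ so that the statistic takes its normal-theory form. For complex $\lambda$ with $|\lambda-1|\le1/10$, let $\zeta_\lambda=\zeta+(\lambda-1)u$. Put $\theta=|s|n^{1/2}K^{C_1}$, with $C_1$ a large constant. If $\theta\le c$, the bounds above, \eqref{TQ}, \eqref{schur} and Lemma \ref{rho} give $\Lambda(s,\zeta_\lambda)=O(\theta)$ and $\rho=O(\theta^2)$. They also show that, at $\zeta_\lambda$,
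\[
qF_\T(1-\rho)=\{\lambda\,\Gamma(s,\lambda)\}^2\,m|u|^2/|w|^2,\qquad \Gamma=1+O(\theta),
\]
with $\Gamma$ analytic in $(s,\lambda)$. By Rouch\'e's theorem, $\lambda\Gamma=1$ has a unique root $\lambda(s,\zeta)=1+O(\theta)$, and it is analytic in $s$.

The factor $\Gamma$ depends on $(\zeta,\lambda)$ only through the point $\zeta_\lambda$. Hence, for $s=\sigma$, the map $\mathcal T:\zeta\mapsto\Xi_\sigma(\zeta_{\lambda(\sigma,\zeta)})$ is injective on $\mathcal G=\{\theta\le c/2\}$: the data determine $\zeta_\lambda$ through the fit, and then $\lambda=1/\Gamma$. At $\mathcal T(\zeta)$ we have exactly
\begin{equation}\label{exactF}
S=m|u|^2/|w|^2.
\end{equation}
Using polar coordinates for $u$, the density in the new coordinates is the standard normal density times $k_\sigma^nL(\sigma,\zeta)$, where
\[
L(s,\zeta)=\frac{\lambda^{q-1}}{\partial_\lambda(\lambda\Gamma)}\exp\bigl\{\Lambda(s,\zeta_\lambda)-\tfrac12(\lambda^2-1)|u|^2\bigr\}\bigg|_{\lambda=\lambda(s,\zeta)}.
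\]
The function $L$ is analytic in $s$ and bounded for $\theta\le c$. Also $L(0,\zeta)=1$ and $L(-s,-\zeta)=L(s,\zeta)$.

By Stirling's series, $\log k_\sigma$ has an asymptotic expansion in positive powers of $\sigma^2$. Together with Cauchy's estimates, this gives functions $L_j$ such that $L_0=1$, $L_j(-\zeta)=(-1)^jL_j(\zeta)$, $|L_j|\le C(n^{1/2}K^{C_1})^j$ and
\[
\Bigl|k_\sigma^nL\,1_{\mathcal G}-\sum_{j<N}\sigma^jL_j\Bigr|\le C(\sigma n^{1/2}K^{C_1})^N.
\]
Off $\mathcal G$ the last bound holds because $\theta>c/2$. For every Borel set $\mathcal B$, therefore,
\begin{equation}\label{TV}
\Pr\{\xi\in\mathcal T(\mathcal B\cap\mathcal G)\}=\sum_{j<N}\sigma^j\Es(1_{\mathcal B}L_j)+O\{(\sigma n^{1/2})^N\},
\end{equation}
where the expectations refer to a standard normal $\zeta$.

It remains to control the complement of $\mathcal T(\mathcal G)$. Hold the design fixed and let $\sigma\to0$. Then $K\le C_n(1+|\zeta|)^4$, and the inverse construction just described shows that $\mathcal T(\mathcal G)$ contains almost all of a ball $|\xi|\le\sigma^{-c}$. Its probability is thus one up to an error smaller than every power of $\sigma$. By \eqref{TV}, $\Es L_j=0$ for all $j\ge1$. Inserting this in \eqref{TV} gives $\Pr\{\xi\notin\mathcal T(\mathcal G)\}=O\{(\sigma n^{1/2})^N\}$, now uniformly in the design.

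Take $\mathcal B=\{m|u|^2/|w|^2\le z\}$ and $\psi_j=\Es(1_{\mathcal B}L_j)$. The odd coefficients vanish because $\mathcal B=-\mathcal B$, and \eqref{exactF} completes the proof. It also identifies $\psi_0$ as stated in Proposition \ref{coef}.\qed

\subsection{Proof of Proposition \ref{large}}

We approximate $S$ by the squared length of a polynomial in $(\sigma,\xi)$. The moments of this polynomial will be bounded for all $\sigma\le1/\gamma$, including values larger than $\sigma_0$. This is the source of the bound $|\pi_j|\le C\gamma^j$.

\begin{lemma}\label{forms}
Let the $\xi_l$ be independent with mean zero, variance one and $\Es\xi_l^{2r}\le C_rh^{1-r}$ for all $r\ge1$. Let $t_l$ and $t_{lj}$ be vectors in a Euclidean space such that
\begin{itemize}
\item[(i)] $\sum_l|t_l|^2\le1$ and $|t_l|^2\le h$;
\item[(ii)] $\sum_{l,j}|t_{lj}|^2\le1$, $|t_{lj}|\le h$, and the sum of $|t_{lj}|^2$ along each row, each column and the diagonal is at most $h$.
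\end{itemize}
Then $\sum_l\xi_lt_l$ and $\sum_{l,j}(\xi_l\xi_j-1_{l=j})t_{lj}$ have bounded moments. So do the suprema of their norms over all shifts of $\xi$ by a vector of length at most one.
\end{lemma}

\begin{proof}
By decoupling (de la Pe\~na and Gin\'e, 1999, Theorem 3.1.1), the $L^r$ norm of $\sum_{l\ne j}\xi_l\xi_jt_{lj}$ is at most a constant times that of $\sum_{l\ne j}\xi_l\xi'_jt_{lj}$, where $\xi'$ is an independent copy of $\xi$. After symmetrization and Khintchine's inequality, it suffices to bound the moments of
\[
\sum_l\xi_l^2|t_l|^2,\qquad \sum_l\xi_l^4|t_{ll}|^2,\qquad \sum_{l,j}\xi_l^2\xi_j'^2|t_{lj}|^2 .
\]
Expand an integer power and group the terms by coincidences among the indices. Up to a constant, a block of $k$ equal indices contributes at most $h^{1-k}h^{k-1}$ in the first sum and $h^{1-2k}h^{2k-1}$ in the second.

In the third sum the coincidences define a bipartite multigraph. A component with $v$ vertices and $k$ edges has moment factor at most $Ch^{v-2k}$. Summation along a spanning tree gives at most $h^{v-2}$, and the other edges give at most $h^{2(k-v+1)}$. The product is bounded.

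A shift changes the linear form by at most one. It changes the quadratic form by at most one plus the norms of the two linear forms whose coefficients are the rows and the columns of $(t_{lj})$. These satisfy (i).
\end{proof}

The moment condition holds whenever $\sigma\le1/\gamma$, since then $\sigma^2h\le1$ and $\Es\xi_l^{2r}\le C(1+\sigma^{2r-2})$. For $\sigma\le\sigma_0$ it also holds with $h$ replaced by one.

The next lemma gives only the form of an Edgeworth expansion. Its proof treats large frequencies by integration by parts, a standard device of Malliavin calculus; compare Bally and Caramellino (2016).

\begin{lemma}\label{edge}
Let $\sigma\le\sigma_0$ and $\tau\le c$. Let $O_1$ be an $n\times q$ matrix with orthonormal columns and rows of length at most $\tau/\sigma$. Let $R:\mathbb R^n\to\mathbb R^q$ be a polynomial of bounded degree such that $\tau^{-1}\sup_{|t|\le1}|R(\xi+t)|$ has bounded moments, and put $\Pi=O_1^\top\xi+R(\xi)$. For each $N$ there are an integer $j_0$, depending only on $N$, $q$ and the degree, and bounded numbers $c_j$ such that
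\[
\sup_z\Bigl|\Pr(|\Pi|^2\le z)-\sum_{j=0}^{j_0}c_jG_{q+2j}(z)\Bigr|\le C\tau^N.
\]
\end{lemma}

\begin{proof}
We first show that, for any $N'$ and uniformly in $t\in\mathbb R^q$,
\begin{equation}\label{cf}
\Es\exp(it^\top\Pi)=\exp(-|t|^2/2)\mathcal P(t)+O(\tau^{N'}),
\end{equation}
where $\mathcal P$ is a polynomial of bounded degree with bounded coefficients. Put $\theta=O_1t$, so that $|\theta|=|t|$ and $\sigma|\theta_l|\le\tau|t|$.

\emph{The range $|t|\le\tau^{-1/2}$.} Expanding $\exp(it^\top R)$ to order $2N'$ reduces the problem to $\Es\{R_*\exp(i\theta^\top\xi)\}$, where $R_*$ is a polynomial of bounded degree and bounded $L^2$ norm. Let $p_{lj}$ be the orthonormal polynomials of $\xi_l$. Their coefficients are bounded, because \eqref{density} is bounded below near zero. Write $R_*=\sum_\alpha R_\alpha\prod_lp_{l\alpha_l}(\xi_l)$, so that $\sum_\alpha R_\alpha^2\le C$. The expectation equals
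\begin{equation}\label{product}
\exp(-|t|^2/2)\cdot\exp\Bigl\{\sum_l\theta_l^2k_l(\sigma\theta_l)\Bigr\}\sum_\alpha R_\alpha\prod_{l:\alpha_l>0}\ \sum_{r=1}^{\alpha_l}\theta_l^rk_{l\alpha_lr}(\sigma\theta_l),
\end{equation}
where all the functions $k$ are analytic and bounded in a fixed disc, and $k_l(0)=0$. To see this, note that the ratio $\Es\{p_{lj}(\xi_l)\exp(i\theta_l\xi_l)\}/\Es\exp(i\theta_l\xi_l)$ is a polynomial in derivatives of the cumulant generating function, and vanishes at $\theta_l=0$ when $j\ge1$.

Replace each argument $\sigma\theta_l$ in \eqref{product} by $s\sigma\theta_l$. The factor after $\exp(-|t|^2/2)$ is then analytic for $|s|\le c/(\tau|t|)$. By the Cauchy--Schwarz inequality it is at most $C(1+|t|)^C\exp(|t|^2/4)$ there. Its Taylor coefficients in $s$ are polynomials in $t$, so Cauchy's estimate at $s=1$ gives \eqref{cf} in this range. The coefficients of $\mathcal P$ are bounded because $\mathcal P$ is bounded on $|t|\le1$.

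\emph{The range $|t|>\tau^{-1/2}$.} Put $\vartheta=\theta/|t|$ and $\Psi=t^\top\Pi/|t|$. Let $\chi$ be smooth with $0\le\chi\le1$, equal to one near zero and supported in a small fixed interval. Consider the vector field $\partial_*=\sum_l\vartheta_l\chi(\sigma\xi_l)\,\partial/\partial\xi_l$. Then
\[
\partial_*\Psi=\sum_l\vartheta_l^2\chi(\sigma\xi_l)+\partial_*(t^\top R)/|t|.
\]
The sum has mean at least $c$. Since $\chi$ is Lipschitz, its centred $L^r$ norms are at most $C\sigma(\sum\vartheta^4)^{1/2}\le C\tau$. Derivatives of $R$ in unit directions are bounded by a constant times its supremum on the unit ball about $\xi$, as one sees by restricting $R$ to the span of those directions. Hence $\|\partial_*^jR\|_r\le C\tau$. It follows that $\Pr(\partial_*\Psi<c/2)=O(\tau^{N'})$, and that all $\partial_*^j\Psi$ have bounded moments.

Let $\varphi_l$ be the density of $\xi_l$, and put $\Delta_*=\sum_l\vartheta_l\{\chi(\sigma\,\cdot)\varphi_l\}'(\xi_l)/\varphi_l(\xi_l)$. By \eqref{density}, the derivatives of $\log\varphi_l$ are $O(1+|\xi_l|)$ on the support of $\chi(\sigma\,\cdot)$. Thus $\Delta_*$, a sum of independent centred terms, has bounded moments. So has $\partial_*^j\Delta_*$ for $j\ge1$, since $\sum_l|\vartheta_l|^{j+1}\le1$. For smooth $\Phi$ supported where $\partial_*\Psi\ge c/4$, integration by parts gives
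\[
\Es\{\Phi\exp(i|t|\Psi)\}=\frac i{|t|}\Es\Bigl\{\exp(i|t|\Psi)\,(\partial_*+\Delta_*)\frac{\Phi}{\partial_*\Psi}\Bigr\}.
\]
Start from a cutoff function of $\partial_*\Psi$ that equals one above $c/2$, and iterate $2N'$ times. The left side of \eqref{cf} is then $O(\tau^{N'})$, as is the right side. This proves \eqref{cf}.

Finally, convolve the two measures in \eqref{cf} with $N(0,\tau^{2N+2}I_q)$. Their densities then differ by $O(\tau^{N'-q(N+1)})$. For large $N'$, their masses on any ball of radius at most $1/\tau$ differ by $O(\tau^N)$. Both measures have tails $O(\tau^N)$ beyond that radius. The added noise exceeds $\tau^N$ with probability $O(\tau^N)$, and the approximating measure gives mass $O(\tau^N)$ to shells of that width, so the smoothing may be removed. A normal density times a polynomial integrates over a centred ball to a combination of the $G_{q+2j}$.
\end{proof}

We now prove Proposition \ref{large}. Put $\tau=\eps+n^{-1/2}$.

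\emph{Step 1: a majorant.} For $P\in\{H,P_0\}$ and $k\ge1$, let
\[
K_{Pk}=\Bigl|\sum_l\alpha_{kl}\xi_lo_l^{\otimes(k+1)}\Bigr|+\Bigl|\sum_l\alpha_{kl}\xi_l(P\xi)_lo_l^{\otimes k}\Bigr|+\Bigl|\sum_l\alpha'_{kl}(P\xi)_l^2o_l^{\otimes k}\Bigr|,
\]
where $\otimes$ is the tensor product. In this subsection,
\[
K=1+\frac{|\xi|}{n^{1/2}}+\frac{|H\xi|}{p^{1/2}}+|P_1\xi|+\sum_{P}\sum_{k\ge1}\frac{K_{Pk}}{(2C_0)^k(ph^k)^{1/2}}.
\]
We claim that $K$, and its supremum over unit shifts of $\xi$, have bounded moments for all $\sigma\le1/\gamma$. The first three random terms are covered by Lemma \ref{forms}(i). Divide each tensor in $K_{Pk}$ by $C_0^k(ph^k)^{1/2}$. The first then satisfies (i) and the second satisfies (ii), because $\sum_jP_{lj}^2\le|o_l|^2\le h$ and $\sum_l|o_l|^2=p$. Schur's inequality for Hadamard products gives
\begin{equation}\label{had}
\Bigl|\sum_lt_lo_l^{\otimes k}\Bigr|^2=t^\top H^{\circ k}t\le h^{k-1}|t|^2 .
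\end{equation}
It follows that the second and third normalized tensors have means of norm at most one. The coefficients of the third have the form $\mathcal A[o_l,o_j]$ for a tensor $\mathcal A$ of norm at most one, since $|\sum_l\alpha'_{kl}o_l^{\otimes(k+2)}|^2\le C_0^{2k}h^k\sum_{l,j}H_{lj}^2=C_0^{2k}ph^k$. They satisfy (ii), by $\sum_lo_lo_l^\top=I$ and, for the diagonal, by \eqref{had} with $k=2$. Summing over $k$ proves the claim.

\emph{Step 2: analytic dependence on $s$.} Fix any real $\xi$, and let $|s|\le c/(K\gamma)$. For complex $\delta$ in the range of $H$ with $|\delta|\le2Kp^{1/2}$, we have $\max_l|\delta_l|\le2K\gamma$. Contract the tensors of Step 1 with $k-1$ copies of $O^\top\delta$ or $O^\top P\xi$, and sum the series \eqref{score}. This gives
\begin{equation}\label{contr}
\|HDH\|\le CK\gamma|s|,\qquad |Pw_s(P\xi)|\le CK\gamma|s|.
\end{equation}
So $\delta\mapsto\delta+Pw_s(\delta)$ is a contraction of the unit ball about $P\xi$ in the range of $P$. Its fixed points $\widehat\delta(s)$ and $\widetilde\delta(s)$ are analytic, and lie within $CK\gamma|s|$ of $H\xi$ and $P_0\xi$.

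Write $P_1=O_1O_1^\top$ and identify its range with $\mathbb R^q$. Put $u(s)=O_1^\top\widehat\delta(s)$ and
\[
Z(s)=\bigl(J-I,\ Q/(ms^2)-1,\ s^2r_0,\ s^2r_1,\ s^2r_2,\ 1/m\bigr).
\]
By \eqref{TQ}, \eqref{schur}, Lemma \ref{rho} and $m\ge n/2$,
\[
|u(s)-u(0)|+|Z(s)-Z(0)|\le CK^3\gamma|s|.
\]
For $j\ge1$, the $j$th Taylor coefficients of $u$ and $Z$ are therefore at most $K^2(CK\gamma)^j$. They are polynomials in $\xi$ of degree at most $j+2$, since $s\widehat\delta$ and $s\widetilde\delta$ are analytic functions of $s\xi$. Also $u(0)=O_1^\top\xi$, and the only nonzero entries of $Z(0)$ are $|P_2\xi|^2/m-1$ and $1/m$. By Lemma \ref{forms} with $h$ replaced by one, $n^{1/2}Z(0)$ and its supremum over unit shifts have bounded moments when $\sigma\le\sigma_0$.

\emph{Step 3: the fixed points are the MLEs.} Let $\sigma\le\sigma_0$, $\tau\le c$ and $K_*=\tau^{-1/100}$. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) states that applying 1-Lipschitz functions vanishing at zero to the coordinates of an index set at most doubles the $L^r$ norm of the supremum of the absolute Rademacher sum. We apply it conditionally on $\xi$, after symmetrization. The supremum of $|\sum\xi\Theta(\sigma\delta)/\sigma|$ over admissible $\delta$ with $|\delta|\le t$ then has $L^r$ norm at most $Ctp^{1/2}$.

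A maximizer has $\ell(\delta)\ge0$, while $\sum B(\sigma\delta)/\sigma^2\ge c|\delta|^2$. Markov's inequality on dyadic shells shows that both maximizers lie in $|\delta|\le K_*p^{1/2}$, except with probability $O(K_*^{-r})$ for every $r$. On the event $K\le K_*$, the first bound in \eqref{contr} holds on $|\delta|\le2K_*p^{1/2}$ with $K_*$ in place of $K$. That ball is admissible and $\ell$ is strictly concave on it. The maximizers are thus the fixed points of Step 2.

\emph{Step 4: a polynomial approximation.} When the truncation in \eqref{Fstar} is inactive, $S=|\Phi(u,Z)|^2$ with
\[
\Phi(u,Z)=\{(1-\rho)m\sigma^2/Q\}^{1/2}J^{1/2}u .
\]
Here $\rho$ is a function of $(u,Z)$, by Lemma \ref{rho} and the identity
\[
(\bar\phi\sigma^2)^{-1}=\{u^\top Ju/m+Q/(m\sigma^2)\}/(1+q/m).
\]
We have $\Phi(u,0)=u$. For $|Z|\le c(1+|u|)^{-4}$, the function $\Phi$ is analytic in $Z$ and bounded by $C|u|$, and its Taylor coefficients are polynomials in $u$. Replace $\Phi$ by a Taylor polynomial in $Z$, and then replace $u(\sigma)$ and $Z(\sigma)$ by Taylor polynomials in $\sigma$. If the orders are large enough in terms of $N$, Steps 1--3 show that the resulting polynomial $\Pi(\sigma,\xi)$ has these properties:
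\begin{itemize}
\item[(a)] it has bounded moments for all $\sigma\le1/\gamma$;
\item[(b)] if $\sigma\le\sigma_0$ and $\tau\le c$, it satisfies the conditions of Lemma \ref{edge};
\item[(c)] in that case $\bigl|S^{1/2}-|\Pi|\bigr|\le C\tau^N$ outside an event of probability $O(\tau^N)$.
\end{itemize}
For (c), we work on the event of Step 3, intersected with $\{|Z(0)|\le K_*\tau\}$.

\emph{Step 5: the coefficients.} Apply Lemma \ref{edge} with $2N$ in place of $N$. Integrate its bound against $kz^{k-1}$ up to $z=\tau^{-N/j_0}$, and use (a) beyond that point. This gives
\[
\sum_{j=0}^{j_0}c_j\Es(\chi^2_{q+2j})^k=\Es|\Pi|^{2k}+O(\tau^N),\qquad k=0,\ldots,j_0,
\]
where the case $k=0$ follows by letting $z\to\infty$. The system is invertible, as $\Es(\chi^2_{q+2j})^k$ is a polynomial of exact degree $k$ in $j$. Up to $O(\tau^N)$, each $c_j$ is therefore a fixed linear combination of the moments $\Es|\Pi|^{2k}$.

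Each of these moments is a polynomial in $\sigma$ of bounded degree, because the moments of $\xi$ are polynomials in $\sigma$. By (a) it is bounded on $(0,1/\gamma]$, so its coefficient of $\sigma^j$ is $O(\gamma^j)$. The functions $t\mapsto G_{q+2j}(t^2)$ are Lipschitz, so (c) transfers the expansion from $|\Pi|^2$ to $S$. Dropping the powers $j\ge N$ costs $O(\eps^N)$. When $\tau>c$ the assertion is trivial, since the polynomial is bounded.\qed

\subsection{Proof of Proposition \ref{coef}}

The $\psi_j$ do not depend on $\sigma$, so we may fix the design and let $\sigma\to0$. Constants may now depend on $n$. We first prove that, for $x,y\in(0,1]$,
\begin{multline}\label{laplace}
\Es\exp\Bigl(-\frac{1-x}{2x}\,\phi T-\frac{1-y}{2y}\,\phi Q\Bigr)\\
=x^{q/2}y^{m/2}\Bigl[1+\frac1{24}\sum_{j=1}^3\{A_{\T j}(x-1)^j+A_{\Q j}(y-1)^j\}\Bigr]+o(\sigma^2).
\end{multline}
The expectation is restricted to the event $\xi\in\Xi_\sigma\{|\zeta|\le\sigma^{-c}\}$, whose complement has probability smaller than every power of $\sigma$.

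Use the coordinates $\xi=\Xi_\sigma(\zeta)$ and put $v=P_0\zeta$, so that $\delta=v+u$. Let $\omega_2=\omega''(0)=f_2+2fg+g_2$ and $r=e\delta-gw$. Taylor expansion of \eqref{score} gives
\begin{align*}
w_\sigma(\delta-\Delta)&=w+\Delta+\sigma(r\Delta-\tfrac12a\Delta^2)\\
&\quad+\sigma^2\{\tfrac12\omega_2\delta^2\Delta-\tfrac12(f_2+3fg+2g_2)\delta\Delta^2+\tfrac16(f_2+3fg+3g_2)\Delta^3\}+\cdots,
\end{align*}
where terms of order $\sigma^2$ that are linear in $w$ are omitted. The restricted fit has $\Delta=u-\sigma P_0(ru-au^2/2)+O(\sigma^2)$. Hence $\phi T=u^\top w_\sigma(\widetilde\delta)=|u|^2+\sigma T_1+\sigma^2T_2+\cdots$, with
\begin{align*}
T_1&=\sum u^2(ev+\tfrac12fu-gw),\\
T_2&\doteq\sum(\tfrac12\omega_2v^2u^2+\tfrac16f_2u^4)-\ip{u(ev-gu-gw)}{u(ev+\tfrac12fu-gw)}_0 .
\end{align*}
The sign $\doteq$ means equality up to terms that are odd in one of $v$, $u$ and $w$.

Next, $\phi Q=\sum w^2/\omega(\sigma\delta)$ and $-D=\diag\{\omega-1-\sigma w\Theta''/\Theta'\}$, evaluated at $\sigma\delta$. Since $\mathcal I'(M)=\Theta$, expansion of $\mathcal I$ about $M(\sigma\delta)$ gives
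\begin{align*}
\frac{\mathcal I(\sigma\xi)}{\sigma^2}&=\frac{\delta^2}2+\delta w+\frac{w^2}{2\omega(\sigma\delta)}+\frac\sigma6(b\delta^3-3g\delta^2w-\kappa w^3)\\
&\quad+\frac{\sigma^2}{24}\{(3f_2+3fg+g_2)\delta^4+(2\kappa^2-V'')w^4\}+\cdots,
\end{align*}
again omitting terms of order $\sigma^2$ that are odd in $w$. By \eqref{Lambda}, the integrand in \eqref{laplace} is
\[
k_\sigma^n(2\pi)^{-n/2}\exp\Bigl(-\frac{|v|^2}2-\frac{|u|^2}{2x}-\frac{|w|^2}{2y}-\sigma\Psi_1-\sigma^2\Psi_2-\cdots\Bigr),
\]
where
\begin{align*}
\Psi_1&=\sum\Bigl\{\frac{b\delta^3-3g\delta^2w-\kappa w^3}6-\frac{e\delta w^2}{2y}-(d-\tfrac12)e\delta+(gd+\tfrac12\kappa)w\Bigr\}+\frac{1-x}{2x}T_1,\\
\Psi_2&\doteq\sum\Bigl\{\frac{(3f_2+3fg+g_2)\delta^4+(2\kappa^2-V'')w^4}{24}+\frac{(2e^2-\omega_2)\delta^2w^2}{4y}\\
&\qquad\quad+\frac{(\omega_2-e^2-2d\omega_2)\delta^2+(V''-\kappa^2)w^2}4\Bigr\}+\frac12r^\top(H\circ H)r+\frac{1-x}{2x}T_2 .
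\end{align*}
The coefficient of $\sigma^2$ in the bracket of \eqref{laplace} is therefore $\frac12\Es\Psi_1^2-\Es\Psi_2$ minus its value at $x=y=1$. Here $v$, $u$ and $w$ are independent centred normal vectors with covariance matrices $P_0$, $xP_1$ and $yP_2$.

Split $\Psi_1$ into its Hermite components of degrees three and one. Up to a term free of $x$ and $y$,
\begin{align*}
\Es\Psi_1^2&=\frac x2[b,b]_{001}+\frac12[xf+e,xf+e]_{011}+\frac x{24}[xa+3f,xa+3f]_{111}+\frac x2[e,e]_{122}\\
&\quad+\frac y2\bigl([g,g]_{002}+2x[g,g]_{012}+[g,g]_{112}\bigr)+\frac{y^3}6[\kappa,\kappa]_{222}+\frac14|P_0(fd_0+xfd_1)|^2\\
&\quad+\frac x4\bigl|P_1\{fd+\tfrac12(x-1)ad_1\}\bigr|^2+\frac y4\bigl|P_2\{fd-(y-1)\kappa d_2\}\bigr|^2 .
\end{align*}
To compute $\Es\Psi_2$, use $\Es\delta^2=d_0+xd_1$, $\Es w^2=yd_2$ and
\begin{align*}
\Es\,r^\top(H\circ H)r&=[e,e]_{HH0}+x[e,e]_{HH1}+y[g,g]_{HH2},\\
\Es T_2/x&=\tfrac12\sum(\omega_2d_0d_1+xf_2d_1^2)-[e,e]_{001}-y[g,g]_{012}\\
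&\quad+x[f,g]_{011}+\tfrac12x\ip{gd_1}{fd_1}_0 .
\end{align*}
The only terms involving both $x$ and $y$ are the multiples of $[g,g]_{012}$, and their dependence on $x$ cancels. Collecting powers of $x-1$ and $y-1$, with the help of $P_2\circ P_2=I-2\,\diag(d)+H\circ H$, gives the six coefficients of Section \ref{improved}. This proves \eqref{laplace}.

We now invert \eqref{laplace}. In the construction of Section \ref{secsmall}, first rescale $w$ so that $\phi Q=|w|^2$. By \eqref{TQ}, the required factor is analytic in $\sigma$ and depends only on $\sigma\delta$ and the direction of $w$. Then rescale $u$ so that $\phi T=|u|^2$. As in \eqref{TV}, the law of $(\phi T,\phi Q)$ has an expansion in powers of $\sigma$ in total variation. Its terms are determined by their Laplace transforms, and $x^{q/2+i}y^{m/2+j}$ corresponds to independent $\chi^2_{q+2i}$ and $\chi^2_{m+2j}$ variables.

Let $\mathsf B_{ij}(U)$ be the beta distribution function with parameters $q/2+i$ and $m/2+j$, and put $\Upsilon(U)=U(1-U)\mathsf B_{00}'(U)$. Then
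\[
\mathsf B_{i+1,0}(U)-\mathsf B_{i0}(U)=-\frac2q\Upsilon(U)\prod_{k=1}^i\frac{(\nu+2k-2)U}{q+2k}.
\]
For the second index the same formula holds with the opposite sign, and with $(m,1-U)$ in place of $(q,U)$ outside $\Upsilon$. Also
\[
\sum_{j=1}^3A_j(x-1)^j=(x-1)\{A_1-A_2+A_3+(A_2-2A_3)x+A_3x^2\}.
\]
In view of \eqref{poly}, we obtain
\begin{equation}\label{uncorr}
\Pr\{T/(T+Q)\le U\}=\mathsf B_{00}(U)-\sigma^2\Upsilon(U)\rho_0(U)+o(\sigma^2),
\end{equation}
where $\sigma^2\rho_0(U)=R_q(A_\T;\nu U)-R_m(A_\Q;\nu-\nu U)$, evaluated at the true parameters.

Finally, with $U=T/(T+Q)$, the ratio $\rho/\sigma^2$ equals $\{\phi(T+Q)/\nu\}\rho_0(U)$ to leading order. In the limit the factor in braces has mean one and is independent of $U$, and $\Upsilon$ is the density of $\log F_\T$. For every smooth function $\chi$ with compact support, therefore,
\[
\Es\chi(\log F_\T^*)-\Es\chi(\log F_\T)=-\sigma^2\int\chi'(t)\Upsilon(U_t)\rho_0(U_t)\,dt+o(\sigma^2),
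\]
where $U_t$ is the value of $U$ at which $\log F_\T=t$. Since $\psi_2$ is continuous in $z$, the correction adds $\Upsilon\rho_0$ to it. By \eqref{uncorr}, $\psi_2=0$ for $F_\T^*$. For known $\phi$, take $y=1$ in \eqref{laplace} and argue in the same way, using
\[
G_{q+2i+2}(z)-G_{q+2i}(z)=-\frac2q\,zG_q'(z)\prod_{k=1}^i\frac z{q+2k}.
\]
This completes the proof.\qed

\end{document}
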